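# Reasoning about Power after a Random Transfer of Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In logics of propositional control, an agent's power derives from the Boolean variables she holds, and deciding what she can achieve is PSPACE-complete. We ask how much of this difficulty survives when control is redistributed. Two agents set $n$ variables one at a time, in full view of each other. One wants a goal to hold and the other wants it to fail. The goal is arbitrary, and each variable is handed to one of the agents by an independent fair coin before play starts.

We prove that a simple form of self-play ends with the wrong winner in at most $3\sqrt n$ of its rounds, in expectation. This gives an algorithm that finds the winner in $(n/\varepsilon)^{O(\sqrt n/\varepsilon)}$ steps and evaluations of the goal, with error probability at most $\varepsilon$ over the allocation and its own coins. In particular, a quantified Boolean formula with a worst-case polynomial-size matrix and uniformly random quantifiers can be decided, with any constant error, in time $2^{O(\sqrt n\log n)}$. For algorithms that treat the goal as a black box, the exponent is optimal up to the logarithm.

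Finally, we show that Boolean variables and an even split are both essential. With any other fixed share or any larger domain, $2^{\Omega(n)}$ black-box evaluations are needed. In those cases, for goals given as circuits, it is PSPACE-hard even to tell whether an agent wins under almost all allocations or under almost none.

## 1. Introduction

One way to explain where an agent's powers come from is to say which variables of a system she may set. Van der Hoek and Wooldridge (2005) built the cooperation logic CL-PC on this idea. Van der Hoek, Walther, and Wooldridge (2010) extended it to DCL-PC, in which the program $i\leadsto_p j$ passes variable $p$ from agent $i$ to agent $j$. Their aim was to understand how power changes when control changes hands. The logic therefore separates two things that are usually given together: the *goal*, which stays fixed, and the *allocation* of variables, which varies.

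Model checking for DCL-PC is PSPACE-complete (van der Hoek et al., 2010; Balbiani, Herzig, Schwarzentruber, & Troquard, 2014). The hardness comes from quantified Boolean formulas (QBFs), with the goal as matrix and the allocation as quantifier prefix. A hard QBF, however, has its matrix and prefix designed together. If control moves around, there is no reason to expect the allocation to suit the goal. So we ask: *for the worst possible goal, how hard is it to tell who has the power under a typical allocation?*

One might expect no saving beyond a constant factor in the exponent. Each agent still holds about half of the variables, the turn changes about $n/2$ times, and nothing is assumed about the goal. Moreover, every single allocation requires $\Omega(2^{n/2})$ evaluations for some goal. Nevertheless, the answer is about $2^{\sqrt n}$. We make four contributions, all concerning two opposed agents who set the variables one at a time with perfect information.

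- First, in Section 3, we show that under a uniformly random allocation, self-play with multiplicative weights produces the wrong winner in at most $3I$ rounds in expectation. Here $I$ is the expected number of single transfers that would change the winner, and $I\le\sqrt n$ for every goal.

- Second, in Section 4, we derive an algorithm that finds the winner with error probability at most $\varepsilon$. It takes $(n/\varepsilon)^{O(\sqrt n/\varepsilon)}$ steps and evaluations of the goal, and polynomial space. For constant error, a fixed order of play and goals of bounded depth, such as CNFs, the time is quasi-polynomial.

- Third, also in Section 4, we prove that a black-box algorithm needs $2^{\Omega(\sqrt n)}$ evaluations to gain any constant advantage over guessing.

- Fourth, in Section 5, we let variables take $d$ values and let agent 1 receive each with a fixed probability $q\in(0,1)$. Unless $(d,q)=(2,\frac12)$, black-box algorithms need $2^{\Omega(n)}$ evaluations, and finding the typical winner of a goal given as a circuit is PSPACE-hard.

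Section 2 sets up the problem. We end with some refinements, related work and open questions.

## 2. Turn-Taking Ability

### 2.1 An Informal Introduction

Suppose that $p$, $q$ and $r$ are set in this order, each by its owner. Agent 1 wants

$$\varphi=(p\wedge q)\vee(\neg p\wedge r)$$

to hold, and agent 2 wants it to fail. Agent 1 can force $\varphi$ exactly when she holds at least two of the variables. Thus four of the eight allocations are winning for her, and $\varphi$ also has four models. The two numbers always agree (Lemma 2), so it is easy to estimate *how many* allocations are winning. Our problem is to tell *which* ones are.

Searching for a proof that an allocation is winning cannot be fast. Suppose agent 1 holds $k\ge n/2$ variables. She cannot force $\bot$, but she can force each of the $2^k$ conjunctions that prescribe all her variables. Telling $\bot$ from an unknown conjunction takes $\Omega(2^k)$ evaluations, and the same holds with the agents exchanged.

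However, such a conjunction matters only for a fraction $2^{-k}$ of the allocations. An algorithm that may be wrong on a few allocations can ignore it. Ours will ignore every such needle and rely only on the statistics of simulated plays.

### 2.2 Agendas, Payoffs and Values

Let $\mathbb P$ be a set of $n$ Boolean variables. An *allocation* $\xi$ is a partition $\langle\mathbb P_1,\mathbb P_2\rangle$ of $\mathbb P$. We write $\xi_p=1$ if $p\in\mathbb P_1$ and $\xi_p=-1$ otherwise. Until Section 5, the signs $\xi_p$ are independent and uniform. Both agents know $\xi$ before play begins.

A *history* is a binary string $h$ of length at most $n$. It is *complete* if $|h|=n$, and $o$ denotes the empty history. An *agenda* names the variable $\mathit{var}(h)$ to be set after each incomplete history $h$, with no variable named twice along a play. Complete histories thus correspond bijectively to valuations. The agenda is a *fixed order* if $\mathit{var}(h)$ depends only on $|h|$. We abbreviate $\xi_{\mathit{var}(h)}$ to $\xi_h$. A variable is *later than* $h$ if it is still unset after $h0$, or equivalently after $h1$.

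A *payoff* $u$ maps complete histories to $[-1,1]$. Agent 1 maximises it and agent 2 minimises it. A *goal* $\varphi$ is a Boolean function of the variables, identified with the payoff that is $1$ where $\varphi$ holds and $-1$ elsewhere. Neither the agenda nor the payoff depends on $\xi$.

The *value* $V(h)$ is a function of $\xi$. It equals $u(h)$ if $h$ is complete. Otherwise it is the larger of $V(h0)$ and $V(h1)$ when $\xi_h=1$, and the smaller when $\xi_h=-1$. Agent 1 *can force* $\varphi$, or is the *winner*, if $V(o)=1$. For a fixed order, this says that the QBF with matrix $\varphi$ is true when the variables in $\mathbb P_1$ are existential and the rest universal.

### 2.3 The Problem in DCL-PC

For a fixed order $p_1,\dots,p_n$, one DCL-PC formula of linear size expresses this ability under all allocations. Recall that $\Diamond_i$ and $\Box_i$ quantify existentially and universally over the values of agent $i$'s variables. Take two further agents $a$ and $b$, who initially hold nothing. Put $\mathit{can}_{n+1}=\varphi$ and

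$$\mathit{can}_k=\langle(1\leadsto_{p_k}a)\cup(2\leadsto_{p_k}b)\rangle\,\Diamond_a\Box_b\,\langle(a\leadsto_{p_k}1)\cup(b\leadsto_{p_k}2)\rangle\,\mathit{can}_{k+1}.$$

Exactly one branch of each choice is executable, so $\Diamond_a\Box_b$ quantifies over $p_k$ alone, on behalf of its owner. Hence $\mathit{can}_1$ holds iff agent 1 can force $\varphi$. Our problem is to check this formula in a model with a random allocation.

### 2.4 What Transfers Conserve

Let $F(h)$ be a real function of $\xi$ for each history $h$. For incomplete $h$, put

$$\bar F(h)=\frac{F(h1)+F(h0)}2,\qquad \Delta F(h)=\frac{F(h1)-F(h0)}2 .$$

For random variables $f(h)$ indexed by the incomplete histories, put

$$\mathcal T[f]=\sum_{|h|<n}2^{-|h|}\,\mathbb E f(h).$$

We write $\mathrm{av}(u)$ for the average of $u$ over the complete histories.

**Definition 1** The family $F$ is *balanced with drift $a$* if $F(h)$ does not depend on $\xi$ for complete $h$, and for incomplete $h$ we have

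$$F(h)=\bar F(h)+\xi_h\,a(h),$$

where $a(h)$ depends only on the owners of the variables later than $h$.

**Lemma 1** *If $F$ and $G$ are balanced with drifts $a$ and $b$, then*

$$\mathbb E F(o)=\mathrm{av}(F),\qquad \mathbb E[F(o)G(o)]=\mathrm{av}(FG)+\mathcal T[ab-\Delta F\,\Delta G].$$

**Proof:** By backward induction, $F(h)$ and $G(h)$ depend only on the owners of the variables unset at $h$. So $\xi_h$ is independent of the tuple $(\bar F(h),\bar G(h),a(h),b(h))$. Since $\mathbb E\xi_h=0$ and $\xi_h^2=1$, we get $\mathbb EF(h)=\mathbb E\bar F(h)$ and

$$\mathbb E[F(h)G(h)]=\mathbb E[\bar F(h)\bar G(h)+a(h)b(h)].$$

Substitute $\bar F\bar G=\overline{FG}-\Delta F\Delta G$, multiply by $2^{-|h|}$, and sum over the incomplete histories. Both sums telescope. QED

The maximum and minimum of $x$ and $y$ are $\frac{x+y}2\pm\frac{|x-y|}2$. Hence $V$ is balanced with drift $|\Delta V|$. The first identity of Lemma 1 now gives a known counting law (cf. Anstee, Rónyai, & Sali, 2002; Felszeghy, Ráth, & Rónyai, 2006).

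**Lemma 2** *The fraction of allocations under which agent 1 can force $\varphi$ equals the fraction of valuations satisfying $\varphi$.*

The parameter that will govern our algorithm is

$$I=\mathcal T\big[\,|\Delta V|\,\big].$$

For a goal, $I$ is the expected number of moves in a uniformly random play at which the choice affects who can win. It has a second reading in terms of transfers.

**Lemma 3** *For every payoff, $I\le\sqrt n$. For a goal, $I$ is the expected number of variables whose transfer to the other agent would change the winner.*

**Proof:** Let $G(h)$ be the sum of $\xi_p$ over the variables unset at $h$. Then $G$ is balanced with drift $1$, it vanishes on complete histories, and $\Delta G=0$. Lemma 1 gives

$$I=\mathbb E\Big[V(o)\sum_{p}\xi_p\Big].$$

As $|V(o)|\le1$, the Cauchy–Schwarz inequality bounds this by $\sqrt n$.

By backward induction, $V(o)$ is non-decreasing in each $\xi_p$. So for a goal, $\mathbb E[V(o)\xi_p]$ is the probability that changing $\xi_p$ changes $V(o)$. QED

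## 3. Self-Play

### 3.1 Mirror Policies

We let both agents act on one shared opinion about which move favours agent 1. She follows the opinion, and her opponent does the opposite.

**Definition 2** A *mirror policy* assigns to each incomplete history a number $\sigma(h)\in[-1,1]$ that depends only on the owners of the variables later than $h$. A play under $\sigma$ moves from $h$ to $h1$ with probability $(1+\xi_h\sigma(h))/2$, and otherwise to $h0$.

For a given allocation, such a policy may concentrate on very few plays. Averaged over allocations, it visits all complete histories equally often. This is why the same weights $2^{-|h|}$ serve for every policy in the next lemma.

Let $X$ be the payoff of a play under $\sigma$ from $o$. Let $Y(h)$ be the expected payoff from $h$, given $\xi$. The *loss* of $\sigma$ is

$$L=\tfrac12\,\mathbb E\big[(X-V(o))^2\big].$$

**Lemma 4** *Every mirror policy satisfies*

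1. $L=\mathcal T\big[(\Delta V-|\Delta V|\sigma)\,\Delta Y\big]$, *and*
2. $\mathcal T\big[(1-\sigma^2)(\Delta Y)^2\big]\le 2L$.

**Proof:** The family $Y$ is balanced with drift $\sigma\Delta Y$. Applying this observation to the payoff $u^2$, Lemma 1 gives $\mathbb EX^2=\mathrm{av}(u^2)$. Lemma 1 also gives

$$\begin{aligned}
\mathbb E[V(o)^2]&=\mathrm{av}(u^2),\\
\mathbb E[V(o)Y(o)]&=\mathrm{av}(u^2)-\mathcal T\big[(\Delta V-|\Delta V|\sigma)\Delta Y\big],\\
\mathbb E[Y(o)^2]&=\mathrm{av}(u^2)-\mathcal T\big[(1-\sigma^2)(\Delta Y)^2\big].
\end{aligned}$$

Since $Y(o)=\mathbb E[X\mid\xi]$, we have $\mathbb E[V(o)X]=\mathbb E[V(o)Y(o)]$. Expanding the square in $L$ proves Item 1.

The left side of Item 2 equals $\mathbb EX^2-\mathbb E[Y(o)^2]=\mathbb E[(X-Y(o))^2]$. Among functions of $\xi$, the conditional expectation minimises the mean squared distance to $X$. So this is at most $\mathbb E[(X-V(o))^2]=2L$. QED

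### 3.2 The Procedure

Fix a number $M\ge1$ of rounds. The procedure in Figure 1 plays round $m$ from history $h$. Round 1 is uniformly random play. In a later round, the owner of a variable tries both moves against each earlier round and leans towards the one that has served her better. Every call uses fresh random choices, and nothing is kept between calls.

```
function play(m, h) returns a payoff
  while |h| < n do
    t := 0
    for j := 1 to m − 1 do
      repeat M times
        t := t + (play(j, h1) − play(j, h0)) / (8M)
    end-for
    with probability (1 + ξ_h · tanh t)/2 set h := h1,
      and otherwise set h := h0
  end-while
  return u(h)
end-function
```

Figure 1: Round $m$ of self-play under the allocation $\xi$.

Let $\sigma_m(h)$ be the expectation, given $\xi$, of the number $\tanh t$ computed at $h$ in round $m$. The calls that determine $t$ start at $h0$ and $h1$, so they consult only the owners of variables later than $h$. Hence $\sigma_m$ is a mirror policy. Because the random choices are fresh at each step, $\mathit{play}(m,h)$ returns the payoff of a play under $\sigma_m$ from $h$.

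Let $Y_m$ and $L_m$ be the expected payoffs and the loss of $\sigma_m$, and let $X_m$ be the result of $\mathit{play}(m,o)$. We can now state the central result.

**Theorem 1** *For every agenda, every payoff and every $M$, under a uniformly random allocation,*

$$\sum_{m=1}^M\mathbb E\big[(X_m-V(o))^2\big]\le 12I\le12\sqrt n .$$

*For a goal, therefore, $\sum_{m=1}^M\Pr[X_m\ne V(o)]\le3I\le3\sqrt n$.*

The proof charges each history for disagreeing with the optimal move, in proportion to how much that move matters. The total charge starts at $I\ln 2$, and a round with a large loss must reduce it.

**Proof:** Fix $\xi$ and an incomplete history $h$. Let $\delta_1,\dots,\delta_M$ be independent, where $\delta_j$ is the mean of $M$ independent copies of $(\mathit{play}(j,h1)-\mathit{play}(j,h0))/2$. Each call has variance at most $1$, so

$$|\delta_j|\le1,\qquad \mathbb E[\delta_j\mid\xi]=\Delta Y_j(h),\qquad \mathbb E[\delta_j^2\mid\xi]\le(\Delta Y_j(h))^2+\frac1{2M}. \tag{1}$$

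Put $t_m=(\delta_1+\dots+\delta_{m-1})/4$ for $m\le M+1$. For $m\le M$, this has the distribution of the number $t$ computed at $h$ in round $m$. Thus $\mathbb E[\tanh t_m\mid\xi]=\sigma_m(h)$, and by Jensen's inequality

$$\mathbb E[1-\tanh^2t_m\mid\xi]\le1-\sigma_m(h)^2. \tag{2}$$

Choose $\kappa\in\{-1,1\}$ with $\kappa|\Delta V(h)|=\Delta V(h)$, and define

$$\psi(t)=\ln(1+e^{-2\kappa t}).$$

Then $\psi\ge0$ and $\psi(0)=\ln2$. Its derivatives are $\psi'(t)=\tanh t-\kappa$ and $\psi''(t)=1-\tanh^2t=1/\cosh^2t$. Since $\cosh(t+x)\ge e^{-|x|}\cosh t$, we have $\psi''(t+x)\le2\psi''(t)$ whenever $|x|\le\frac14$. Taylor's theorem gives

$$\psi(t_{m+1})\le\psi(t_m)-\tfrac14(\kappa-\tanh t_m)\,\delta_m+\tfrac1{16}(1-\tanh^2t_m)\,\delta_m^2 .$$

Given $\xi$, the variables $t_m$ and $\delta_m$ are independent. So (1) and (2) yield, with the argument $h$ omitted,

$$\mathbb E[\psi(t_{m+1})-\psi(t_m)\mid\xi]\le-\tfrac14(\kappa-\sigma_m)\Delta Y_m+\tfrac1{16}(1-\sigma_m^2)(\Delta Y_m)^2+\frac1{32M}. \tag{3}$$

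Now let $\xi$ and $h$ vary, and put $\Phi_m=\mathcal T\big[\,|\Delta V|\,\psi(t_m)\big]$. Multiply (3) by $|\Delta V|$ and apply $\mathcal T$. By Item 1 of Lemma 4, the first term on the right becomes $-L_m/4$. By Item 2 and $|\Delta V|\le1$, the second becomes at most $L_m/8$. Therefore

$$\Phi_{m+1}\le\Phi_m-\frac{L_m}8+\frac I{32M}.$$

As $\Phi_1=I\ln2$ and $\Phi_{M+1}\ge0$, summing gives

$$\sum_{m=1}^ML_m\le\big(8\ln2+\tfrac14\big)I\le6I.$$

Together with Lemma 3, this is the first claim. For a goal, $(X_m-V(o))^2=4$ whenever $X_m\neq V(o)$, which gives the second. QED

## 4. Complexity

An algorithm is *black-box* if it learns about the goal only by evaluating it at valuations of its choice. It is given the allocation and may consult the agenda. We count an evaluation or a consultation as one step.

### 4.1 A Subexponential Algorithm

**Theorem 2** *There is a randomised black-box algorithm that, given $0<\varepsilon\le\frac12$, runs in $(n/\varepsilon)^{O(\sqrt n/\varepsilon)}$ steps and in space polynomial in $n$ and $1/\varepsilon$. For every agenda and every goal, it finds the winner with probability at least $1-\varepsilon$, over a uniformly random allocation and its own coins.*

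**Proof:** Let $M=\lceil6\sqrt n/\varepsilon\rceil$. Choose $m\in\{1,\dots,M\}$ uniformly and output $\mathit{play}(m,o)$. By Theorem 1, the error probability is at most $3I/M\le\varepsilon/2$.

Let $C_m$ be the largest number of calls generated by $\mathit{play}(m,h)$, including itself. Then

$$C_m\le1+2nM\sum_{j<m}C_j,$$

and induction gives $C_m\le(2nM+1)^{m-1}$. Each call evaluates the goal once and makes at most $n$ random moves. The recursion has depth at most $M$. Each level stores a history, some counters, and a multiple $t$ of $1/(8M)$ with $|t|\le M$.

Finally, we approximate the probability of each random choice using a number of bits polynomial in $n$ and $M$. Given the bound on the number of choices, this can be done so that the output distribution changes by at most $\varepsilon/2$. QED

For a QBF whose matrix is a polynomial-size circuit and whose quantifiers are uniformly random, the time is $2^{O(\sqrt n\log n)}$ for every constant error. By Markov's inequality, all but a fraction $3\varepsilon$ of the allocations have error probability at most $\frac13$. On those, repetition makes the error as small as we wish.

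Simple goals need far fewer rounds.

**Corollary 1** *Fix $k$ and $\varepsilon$. Suppose the agenda is a fixed order and the goal is given by an AND/OR/NOT circuit of depth $k$, unbounded fan-in and size $\ell\ge n$. Then the guarantee of Theorem 2 can be met in time $2^{O((\log\ell)^k)}$.*

**Proof:** At a history $h$, the two moves leave goals $\varphi_0$ and $\varphi_1$ on the same variables in the same order. If $\Delta V(h)\ne0$, agent 1 can force $\varphi_0\vee\varphi_1$ but not $\varphi_0\wedge\varphi_1$. By Lemma 2, the probability of the latter event is the fraction of valuations on which $\varphi_0$ and $\varphi_1$ differ.

Summing over $h$ with weights $2^{-|h|}$ shows that $I$ is at most the *average sensitivity* of $\varphi$. This is the expected number of variables whose flip changes $\varphi$ at a random valuation. Boppana (1997) bounds it by $O((\log\ell)^{k-1})$ for these circuits. So $M=O((\log\ell)^{k-1})$ rounds suffice in the proof of Theorem 2. QED

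### 4.2 A Lower Bound

**Theorem 3** *Let $0<\gamma\le\frac12$ and $n\ge64/\gamma^2$, and fix any agenda. Suppose a black-box algorithm makes at most $T$ evaluations and, for every goal, finds the winner with probability at least $\frac12+\gamma$ under a uniformly random allocation. Then*

$$T\ge\frac\gamma4\,2^{\gamma\sqrt n/8}.$$

**Proof:** We choose the goal at random, independently of $\xi$, adapting a construction of Talagrand (1996). Let $w=\lfloor\gamma\sqrt n/8\rfloor$ and $b=\lfloor n/w\rfloor$. Then $1\le w\le b$ and $b\ge n/(2w)$.

Fix $w$ disjoint blocks of $b$ variables. A *term* is a conjunction of $w$ literals, one from each block. Select each term independently with probability $\rho$, where $(1-\rho)^{b^w}=\frac12$. Note that $\rho\le b^{-w}$. Let $\varphi$ be the disjunction of the selected terms, and let $W$ be the event that agent 1 can force $\varphi$. Every valuation satisfies exactly $b^w$ terms, so Lemma 2 gives $\Pr[W]=\frac12$.

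Call a term *owned* if agent 1 holds all its variables. Let $O$ be the event that some owned term is selected. Clearly $O$ implies $W$. If agent 1 holds $k_j$ variables of block $j$, the number of owned terms is $b^wZ$, where

$$Z=\prod_{j=1}^w\frac{2k_j}b .$$

Thus $\Pr[O\mid\xi]=1-2^{-Z}$. We have $\mathbb EZ=1$ and $\operatorname{Var}Z=(1+1/b)^w-1\le2w/b$. It follows that

$$\mathbb E\,\big|\Pr[O\mid\xi]-\tfrac12\big|\le\mathbb E|Z-1|\le\sqrt{2w/b}\le\frac{2w}{\sqrt n}\le\frac\gamma4. \tag{4}$$

In particular, $W$ and $O$ differ with probability $\frac12-\Pr[O]\le\gamma/4$.

Fix the algorithm's coins. Let $\varphi^-$ be $\varphi$ with the owned terms deleted, and compare the runs on $\varphi$ and $\varphi^-$. Given $\xi$, the run on $\varphi^-$ is independent of which owned terms are selected. This has two consequences.

First, by (4), its answer agrees with $O$ with probability at most $\frac12+\gamma/4$.

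Second, each valuation it queries satisfies $\prod_jk_j=b^wZ2^{-w}$ owned terms. One of these is selected with probability at most $Z2^{-w}$, given $\xi$ and $\varphi^-$. The two runs coincide unless this happens for some query, so they differ with probability at most $T2^{-w}$.

Altogether, the answer on $\varphi$ agrees with $W$ with probability at most $\frac12+\gamma/2+T2^{-w}$. Averaging over the coins gives $T\ge\gamma2^{w-1}$, and the claim follows. QED

For each constant error probability in $(0,\frac12)$, the black-box complexity therefore lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$.

## 5. Characterising the Easy Case

Lemma 2 explains why the usual hardness reductions fail. Among any family of pairwise incompatible goals, the expected number that agent 1 can force is at most one. Although she holds half of the variables, she cannot reliably write a message of her choice. We now show how special this situation is.

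Fix an integer $d\ge2$ and a rational $q\in(0,1)$. In the *$(d,q)$-setting*, variables take values in $\{0,\dots,d-1\}$ and are set in a fixed order. Each goes independently to agent 1 with probability $q$, and otherwise to agent 2. The case $d=4$ describes Boolean variables that are transferred and set in pairs.

**Theorem 4** *Let $(d,q)\ne(2,\frac12)$. In the $(d,q)$-setting:*

1. *A black-box algorithm that finds the winner with probability at least $\frac23$ for every goal needs $2^{\Omega(n)}$ evaluations.*
2. *From a closed QBF $\chi$ one can compute in polynomial time an order and a circuit for a goal $\varphi_\chi$ with the following property. Agent 1 can force $\varphi_\chi$ with probability at least $1-2^{-|\chi|}$ if $\chi$ is true, and at most $2^{-|\chi|}$ if $\chi$ is false.*

**Proof:** Exchanging the agents and negating the goal (and $\chi$) replaces $q$ by $1-q$. So we may assume $q\ge\frac12$, and then $q>1/d$.

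For Item 1, fix $\tau$ with $1/d<\tau<q$. For a valuation $c$, let $\varphi_c$ hold at the valuations that agree with $c$ on at least $\tau n$ variables. Agent 1 can force $\varphi_c$ whenever she holds at least $\tau n$ variables, which has probability $1-o(1)$. So the algorithm must name her the winner with probability at least $\frac23-o(1)$ on $\varphi_c$, and at most $\frac13$ on $\bot$.

For uniformly random $c$, a given query satisfies $\varphi_c$ with probability at most $e^{-2(\tau-1/d)^2n}$, by Hoeffding's inequality. Comparing the runs on $\varphi_c$ and $\bot$ shows that the number $T$ of evaluations satisfies $Te^{-2(\tau-1/d)^2n}\ge\frac13-o(1)$.

Item 2 is proved in Appendix A. QED

Let $\mathrm{TYPICAL}(d,q)$ be the following promise problem. We are given an order and a circuit for a goal. We must tell whether agent 1 can force the goal with probability at least $\frac23$ or at most $\frac13$.

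**Corollary 2** *The problem $\mathrm{TYPICAL}(2,\frac12)$ is solvable in randomised polynomial time with bounded error. Every other problem $\mathrm{TYPICAL}(d,q)$ is PSPACE-complete.*

**Proof:** In the first case, Lemma 2 lets us sample valuations instead of allocations. In the other cases, hardness is Item 2 of Theorem 4. For membership, enumerate the allocations, solve each game by depth-first search, and add up the probabilities. QED

## 6. Extensions and Refinements

We return to Boolean variables and vary three other assumptions.

### 6.1 Incomplete Redistribution

Start from any allocation $\xi^0$. Suppose each variable independently stays with its owner with probability $\beta$, and is otherwise reallocated by a fair coin. Relative to the uniform distribution, the result has density $\prod_p(1+\beta\xi^0_p\xi_p)$. The second moment of this density is $(1+\beta^2)^n\le e^{\beta^2n}$.

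By Cauchy–Schwarz, the algorithm of Theorem 2 now errs with probability at most $(\varepsilon e^{\beta^2n})^{1/2}$. So for $\beta=O(1/\sqrt n)$, any constant error is still attainable in $2^{O(\sqrt n\log n)}$ steps.

### 6.2 Variables That Nobody Controls

Allow $\xi_p=0$, meaning that $p$ is set by a fair coin when its turn comes. Assume that the $\xi_p$ are independent with mean zero, and put $\lambda(h)=\mathbb E\xi_h^2\le1$. The value, now an expected payoff, is still balanced with drift $|\Delta V|$. Figure 1 needs no change.

In Lemma 1 the term $ab$ becomes $\lambda ab$. The proof of Lemma 3 then gives $\mathcal T[\lambda|\Delta V|]\le\sqrt n$. For a mirror policy, applying Lemma 1 to $F=G=V-Y$ gives

$$\mathbb E\big[(V(o)-Y(o))^2\big]=\mathcal T\big[\lambda(|\Delta V|-\sigma\Delta Y)^2-(\Delta V-\Delta Y)^2\big]\le2L'-Q',$$

where $L'=\mathcal T[\lambda(\Delta V-|\Delta V|\sigma)\Delta Y]$ and $Q'=\mathcal T[\lambda(1-\sigma^2)(\Delta Y)^2]$. The inequality follows by multiplying the subtracted square by $\lambda$ and expanding. In particular, $0\le Q'\le2L'$.

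Multiplying (3) by $\lambda|\Delta V|$ and summing as before, we obtain

$$\sum_{m=1}^M\mathbb E\big[(V(o)-Y_m(o))^2\big]\le12\sqrt n.$$

Since $Y_m(o)$ can be estimated by repeated calls, the value can be computed to any constant mean squared error with $2^{O(\sqrt n\log n)}$ evaluations.

### 6.3 Committing in Advance

Taking turns matters. The formula $\Diamond_1\Box_2\varphi$ says that agent 1 can fix all her variables in advance so as to guarantee $\varphi$. Deciding it takes exponentially many black-box evaluations, even under a uniform allocation.

To see this, let $\varphi$ fail at each valuation independently with probability $2^{-n/4}$. With probability $1-o(1)$, agent 2 holds at least $n/3$ variables. In that case $\Diamond_1\Box_2\varphi$ holds with probability at most $2^n\exp(-2^{n/12})=o(1)$. Yet $T$ evaluations distinguish $\varphi$ from $\top$ with probability at most $T2^{-n/4}$.

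## 7. Related Work

Our setting comes from van der Hoek et al. (2010), who made the allocation a changing part of the model. Their complexity results, and the corrected proofs of Balbiani et al. (2014), concern the worst case. So do the bounds on game-tree evaluation of Saks and Wigderson (1986) and the QBF algorithms of Santhanam and Williams (2015). The latter solve quantified circuits with $k$ quantifier blocks, without error, in time $2^{n-\Omega(k)}$ times a polynomial. On a random prefix this bound is still exponential.

Classical average-case analyses of game trees fix the turns and randomise the leaves (Pearl, 1980). We do the opposite. This is closer in spirit to the analysis of pivoting under random sign changes by Todd (1986). We know of no earlier subexponential algorithm for arbitrary matrices under random prefixes.

The closest games are the random-turn games of Peres, Schramm, Sheffield, and Wilson (2007). We take from them the idea that play is uniformly random when both sides act on the same opinion. Their coins are tossed during play, so a position's value is the average payoff and can be sampled directly. Our coins are all tossed in advance, and the winner depends on the whole outcome.

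Bahmani et al. (2026) also assign control in advance, for games on explicit graphs. They prove that computing the winning probability is #P-complete and give randomised approximation schemes. Our game trees are exponentially large, and we ask for the winner under the allocation that was drawn.

The winner is a monotone function of the allocation. Such functions can be learned from labelled examples in time $n^{O(\sqrt n/\varepsilon)}$ (Bshouty & Tamon, 1996), and Lemma 3 is an instance of the standard bound on their total influence. Here, however, labelling a single example is the problem to be solved. Lange, Rubinfeld, and Vasilyan (2022) give subexponential local access to *some* monotone rearrangement of a Boolean function. We need the particular rearrangement that the game defines.

The components of Figure 1 are familiar. The update rule is that of Freund and Schapire (1997). Running a separate learner at each position follows Zinkevich, Johanson, Bowling, and Piccione (2007) and Even-Dar, Kakade, and Mansour (2009). Nested simulation appears in the work of Cazenave (2009), and Item 1 of Lemma 4 resembles the performance difference lemma of Kakade and Langford (2002). What we add is the analysis under a random allocation, which bounds the number of rounds by the square root of the depth.

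Finally, Drucker (2011) uses codes to make debates resilient to corrupted moves. Item 2 of Theorem 4 has a similar purpose, but must allow one agent to lose almost all of her moves.

## 8. Conclusions

Once Boolean variables have been divided evenly and at random between two opposed agents, turn-taking ability can be decided with constant error using $2^{O(\sqrt n\log n)}$ evaluations, whatever the goal. The number of rounds of self-play needed is at most proportional to the number of transfers that would change the winner. The black-box bound is tight up to the logarithm in the exponent, and it fails for every other fixed share and domain size.

Several questions remain open. The goals in Theorem 3 typically have exponentially many terms in $\sqrt n$, so that theorem does not exclude a polynomial-time algorithm for goals given by small circuits. We do not know the right dependence on $\varepsilon$, or whether the logarithm can be removed. Lastly, our algorithm names the winner but does not supply a strategy that beats every opponent. It would be valuable to know whether such a strategy can also be executed in subexponential time.

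## Appendix A. Proofs

We prove Item 2 of Theorem 4 from two published results. The first records the properties of the interactive proof for QBF.

**Fact 1** (Shamir, 1992; Shen, 1992) *For a closed QBF $\chi$ there is a polynomially bounded and efficiently computable $r\ge|\chi|$ such that the following holds over every field $\mathbb F=\mathrm{GF}(2^k)$. A transcript is a sequence $g_1,c_1,\dots,g_j,c_j$ with $j\le r$. Each $g_i$ is a univariate polynomial over $\mathbb F$ of degree at most $r$, and each $c_i$ lies in $\mathbb F$. There is an acceptance test for transcripts with $j=r$ such that:*

1. *The test is a conjunction of conditions, checkable in time polynomial in $|\chi|$ and $k$. Each involves only the challenges $c_i$ and at most two consecutive polynomials.*
2. *If $\chi$ is true, some rule for choosing each $g_j$ from the preceding transcript leads to acceptance whatever the challenges are.*
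3. *If $\chi$ is false, there is a set of "doomed" transcripts that contains the empty transcript and no accepted one. If a doomed transcript with $j<r$ is extended by any $g_{j+1}$, all but at most $r$ choices of $c_{j+1}$ give a doomed transcript.*

In Shen's protocol, a transcript is doomed when a check has already failed or the current claim is false. Idle rounds may be added so that one number $r$ serves for both the length and the degree.

**Fact 2** (Guruswami & Sudan, 2000) *Let $e$ be prime and fix $\tau$ with $1/e<\tau<1$. Strings of $K$ bits can be encoded in polynomial time as words of length $N$ over $e$ letters, where $K\le N\le K^{O(1)}$. Given any word, one can list in polynomial time all strings whose encodings agree with it in at least $\tau N$ positions.*

**Proof of Theorem 4, Item 2:** Recall that $q\ge\frac12$. Let $e=\min(d,3)$. Then $q>1/e$, and we fix a rational $\tau$ with $1/e<\tau<q$. We may assume that $\chi$ is longer than a constant depending on $d$ and $q$, since shorter formulas can be solved directly and mapped to $\top$ or $\bot$.

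*The goal.* Take $r$ from Fact 1 and let $\ell=r^2$. Construct $\mathbb F=\mathrm{GF}(2^{d\ell})$, which takes deterministic polynomial time (Shoup, 1990). Embed $\{0,\dots,d-1\}^\ell$ in $\mathbb F$ by writing each letter with $d$ bits. A polynomial of degree at most $r$ is then a string of $K=(r+1)d\ell$ bits. Apply Fact 2 to these strings. The length $N$ and a bound $\Lambda\ge1$ on the list size are polynomial in $r$.

The variables form consecutive blocks $A_1,C_1,\dots,A_r,C_r$, with $|A_j|=N$ and $|C_j|=\ell$. The values on $C_j$ determine a challenge $c_j$. The values on $A_j$, with each value above $e-1$ read as $e-1$, are decoded to a list $\mathcal L_j$ of polynomials. The goal $\varphi_\chi$ says that some choice of $g_j\in\mathcal L_j$, for $j=1,\dots,r$, gives an accepted transcript.

By Item 1 of Fact 1, this asks for a path through a layered graph with layers $\mathcal L_1,\dots,\mathcal L_r$. So $\varphi_\chi$ can be evaluated in polynomial time, and a circuit for it can be built in polynomial time.

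Call an allocation *good* if agent 1 holds at least $\tau N$ variables of each $A_j$ and agent 2 holds at least $(1-q)\ell/2$ variables of each $C_j$. As $N\ge\ell=r^2$, Hoeffding's inequality shows that an allocation fails to be good with probability at most $2re^{-\Omega(r^2)}\le2^{-|\chi|}$. We show that under a good allocation, agent 1 can force $\varphi_\chi$ iff $\chi$ is true.

*Suppose $\chi$ is true.* At the start of $A_j$, agent 1 knows $c_1,\dots,c_{j-1}$. She chooses $g_j$ by the rule in Item 2 of Fact 1 and sets her variables in $A_j$ according to its encoding. Then $g_j\in\mathcal L_j$, whatever agent 2 does. The resulting transcript is accepted, so $\varphi_\chi$ holds.

*Suppose $\chi$ is false.* Agent 2 maintains the following invariant: after $C_j$, every transcript $g_1,c_1,\dots,g_j,c_j$ with all $g_i\in\mathcal L_i$ is doomed. This holds for $j=0$.

Once $A_j$ has been played, there are at most $\Lambda^j$ choices of $g_1,\dots,g_j$. By Item 3 of Fact 1, at most $r\Lambda^r=2^{O(r\log r)}$ assignments to $C_j$ would break the invariant. Agent 2 has at least $2^{(1-q)r^2/2}$ assignments to her own variables in $C_j$, which is a larger number. So one of hers extends to none of the bad assignments, and she plays it. After $C_r$, no transcript drawn from the lists is accepted, and $\varphi_\chi$ fails. QED

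## References

Anstee, R. P., Rónyai, L., & Sali, A. (2002). Shattering news. *Graphs and Combinatorics*, *18*(1), 59–73.

Bahmani, S., Ibsen-Jensen, R., Paul, S., Schewe, S., Slivovsky, F., Tang, Q., Wojtczak, D., & Zhu, S. (2026). The complexity of games with randomised control. arXiv:2601.07775.

Balbiani, P., Herzig, A., Schwarzentruber, F., & Troquard, N. (2014). DL-PA and DCL-PC: Model checking and satisfiability problem are indeed in PSPACE. arXiv:1411.7825.

Boppana, R. B. (1997). The average sensitivity of bounded-depth circuits. *Information Processing Letters*, *63*(5), 257–261.

Bshouty, N. H., & Tamon, C. (1996). On the Fourier spectrum of monotone functions. *Journal of the ACM*, *43*(4), 747–770.

Cazenave, T. (2009). Nested Monte-Carlo search. In *Proceedings of IJCAI 2009*.

Drucker, A. (2011). Efficient probabilistically checkable debates. In *Proceedings of APPROX-RANDOM 2011*.

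Even-Dar, E., Kakade, S. M., & Mansour, Y. (2009). Online Markov decision processes. *Mathematics of Operations Research*, *34*(3), 726–736.

Felszeghy, B., Ráth, B., & Rónyai, L. (2006). The lex game and some applications. *Journal of Symbolic Computation*, *41*(6), 663–681.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, *55*(1), 119–139.

Guruswami, V., & Sudan, M. (2000). List decoding algorithms for certain concatenated codes. In *Proceedings of STOC 2000*.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *Proceedings of ICML 2002*.

Lange, J., Rubinfeld, R., & Vasilyan, A. (2022). Properly learning monotone functions via local correction. In *Proceedings of FOCS 2022*. arXiv:2204.11894.

Pearl, J. (1980). Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence*, *14*(2), 113–138.

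Peres, Y., Schramm, O., Sheffield, S., & Wilson, D. B. (2007). Random-turn Hex and other selection games. *American Mathematical Monthly*, *114*(5), 373–387.

Saks, M., & Wigderson, A. (1986). Probabilistic Boolean decision trees and the complexity of evaluating game trees. In *Proceedings of FOCS 1986*.

Santhanam, R., & Williams, R. (2015). Beating exhaustive search for quantified Boolean formulas and connections to circuit complexity. In *Proceedings of SODA 2015*.

Shamir, A. (1992). IP = PSPACE. *Journal of the ACM*, *39*(4), 869–877.

Shen, A. (1992). IP = PSPACE: Simplified proof. *Journal of the ACM*, *39*(4), 878–880.

Shoup, V. (1990). New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, *54*, 435–447.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, *16*(2), 243–258.

Todd, M. J. (1986). Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Mathematical Programming*, *35*, 173–192.

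van der Hoek, W., Walther, D., & Wooldridge, M. (2010). Reasoning about the transfer of control. *Journal of Artificial Intelligence Research*, *37*, 437–477.

van der Hoek, W., & Wooldridge, M. (2005). On the logic of cooperation and propositional control. *Artificial Intelligence*, *164*, 81–119.

Zinkevich, M., Johanson, M., Bowling, M., & Piccione, C. (2007). Regret minimization in games with incomplete information. In *Advances in Neural Information Processing Systems 20*.
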